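# A Logarithmic Law for Multi-Agent Learning from Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent "Learning from a Learner" (MA-LfL) infers the rewards of agents from the actions they take while running soft policy iteration in a Markov game. One update reveals only an average of the reward over the opponents' current policy, so the rewards of joint actions must be assembled from many updates. We ask how many observed actions this takes. When the learners converge geometrically, the number is at least doubly exponential in the number $N$ of agents. For Gaussian rewards, $m$ actions per agent and any transition kernel, we determine the learning curve. The best correlation with the true reward attainable from $n$ samples is $\sqrt{\log_m n/(N^2m^{N-1})}+o(1)$, until it reaches $\sqrt{1-1/m}$. We also find the exact sample exponent for every fixed $N$. In almost every one-state game with a large entropy coefficient $\alpha$, accuracy $\varepsilon$ costs $\Theta(\alpha^{2\kappa+2}/\varepsilon^2)$ samples, where $\kappa=(N-1)(m-1)m^{N-2}$.

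## 1. Introduction

Inverse reinforcement learning (IRL) seeks the reward function behind observed behaviour. In a multi-agent system, the reward of an agent depends on the actions of all the others. This dependence is needed to predict how the agent will treat new partners. For example, to anticipate how a car will behave in unfamiliar traffic, one has to know how it values each combination of manoeuvres around it.

An equilibrium shows each agent against a single opponent policy, and so reveals only an averaged reward (Freihaut & Ramponi, 2025). Agents who are still learning look more informative, because each update responds to a new opponent policy. Caliskan et al. (2023) study agents who follow multi-agent soft policy iteration (MA-SPI). They show that each update reveals the corresponding averaged reward up to shaping. Their MA-LfL algorithm fits a joint-action reward to these averages, and they evaluate it by its correlation with the truth.

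This leaves a statistical question. The learners, rather than the observer, choose the averages that are revealed. How much of the reward can be extracted from $n$ observed actions, by any method?

In this paper we give three answers. First, a stably converging run is almost unchanged by some large alteration of the reward, and detecting that alteration takes doubly exponentially many samples (Corollary 4.3). Second, for fixed $N$ and large entropy coefficient, we find the exact order of every singular value of the matrix of opponent policies. This gives matching sample bounds for one-state games (Theorem 5.3). Third, as our main result, we prove that in large random games the best squared correlation grows linearly in $\log n$ (Theorem 6.1). The slope is explicit and does not depend on the transitions or the discount factor. A ridge regression attains it.

## 2. Related Work

Learning from a learner was introduced by Jacq et al. (2019) and extended to Markov games by Caliskan et al. (2023). The error bounds of the latter relate the error in a predicted update to the error in the averaged reward. They do not count samples.

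The closest quantitative result is due to Liu & Lin (2026). They consider opponent policies within distance $\eta$ of a common product policy. They prove that the smallest singular value of the reward identification problem is $O(\eta^{N-1})$, and that a suitably designed experiment attains this order. Like them, we grade rewards by the number of interacting opponents. We show that the experiment performed by learners is far worse than a designed one: with $\eta$ of order $1/\alpha$, the exponent $N-1$ becomes $(N-1)(m-1)m^{N-2}$.

In single-agent IRL, Cao et al. (2021) and Rolland et al. (2022) give conditions for identifiability. Schlaginhaufen & Kamgarpour (2024) show that rank conditions are not enough with finite data. An & Du (2026) prove identifiability and consistency for logit learners. Efficient recovery is known when the observer controls a player (Wu et al., 2022; Bergerault et al., 2026) or pays the agents (Zhang et al., 2025). Our observer is passive.

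The poor conditioning of Krylov and Vandermonde matrices is classical (Beckermann & Townsend, 2017), and linear systems can need exponentially many samples to identify (Tsiamis & Pappas, 2021). Our proofs use Casorati's criterion (Cohn, 1965), the Remez inequality of Brudnyi & Ganzburg (1973), and Gaussian conditioning along an iteration, as in Bolthausen (2014).

## 3. Problem Setting

We consider a Markov game with $S$ states and $N\ge2$ agents, each with actions $\{0,\dots,m-1\}$, $m\ge2$. The transition kernel is $P$, the discount factor is $\gamma\in[0,1)$, and the entropy coefficient is $\alpha>0$. The rewards are $R=(R^1,\dots,R^N)$, and we want to recover $R^i$. We write
$$B=m^{N-1},\qquad \mu=1-1/m .$$

**Definition 3.1** (MA-SPI). For a product policy $\boldsymbol\pi$ and each agent $j$, let
$$V^j=(I-\gamma P_{\boldsymbol\pi})^{-1}\big(R^j_{\boldsymbol\pi}+\alpha\mathcal H(\pi^j)\big),\qquad 
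\widetilde Q^j(s,a)=\mathbb E_{\boldsymbol a^{-j}\sim\boldsymbol\pi^{-j}}\big[(R^j+\gamma PV^j)(s,a,\boldsymbol a^{-j})\big].$$
Here the subscript $\boldsymbol\pi$ denotes averaging over joint actions, and $\mathcal H$ is the entropy at each state. The map $\mathrm{SPI}_R$ replaces every $\pi^j(\cdot|s)$ by the distribution proportional to $\exp(\widetilde Q^j(s,\cdot)/\alpha)$. The *run* starts from the uniform policy $\boldsymbol\pi_0$ and sets $\boldsymbol\pi_{h+1}=\mathrm{SPI}_R(\boldsymbol\pi_h)$.

**Assumption 3.2.** The observer knows $P,\gamma,\alpha$. It makes $n$ adaptive queries $(h,s)$, each of which returns a fresh sample $\boldsymbol a\sim\boldsymbol\pi_h(\cdot|s)$.

*Remark* 3.3. This observer can simulate trajectories with $n$ steps in total. Our lower bounds therefore apply to every method based on sampled trajectories, including MA-LfL.

Let $\operatorname{dist}(\boldsymbol\pi,\boldsymbol\pi')=\max_{j,s}\|\pi^j(\cdot|s)-\pi'^j(\cdot|s)\|_1$.

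**Lemma 3.4.** *Suppose two runs stay within distance $\eta$, and one of them has all action probabilities at least $p$. Then the laws of the observer's data are within $\sqrt{nN\eta^2/p}$ in total variation.*

*Proof.* Bounding the KL divergence by the $\chi^2$ divergence gives at most $N\eta^2/p$ per query. Apply the chain rule and Pinsker's inequality. □

We say that an observer *distinguishes* two reward profiles if this total variation is at least $1/2$. We measure reward errors by their effect on behaviour, so that shapings have size zero.

**Definition 3.5.** The quantity $\operatorname{gap}(R^i,R'^i)$ is the largest change in $\widetilde Q^i(s,a)-\widetilde Q^i(s,a')$, over all $\boldsymbol\pi,s,a,a'$, when $R^i$ is replaced by $R'^i$.

**Lemma 3.6.** *Fix a state $s_0$ and a function $\phi(\boldsymbol a^{-i})$ with $\max|\phi|=1$. Put $\Phi(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi^{-i}(\cdot|s_0)}\phi$. Let $R'$ agree with $R$ except that*
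$$R'^i(s,\boldsymbol a)=R^i(s,\boldsymbol a)+\varepsilon\,\mathbf 1\{s=s_0,\ a^i=0\}\,\phi(\boldsymbol a^{-i}).\tag{1}$$
*Then $\operatorname{gap}(R^i,R'^i)\ge\varepsilon$, and for every $\boldsymbol\pi$,*
$$\operatorname{dist}(\mathrm{SPI}_R\boldsymbol\pi,\mathrm{SPI}_{R'}\boldsymbol\pi)\le\frac{\varepsilon|\Phi(\boldsymbol\pi)|}{\alpha(1-\gamma)}.$$

*Proof.* Let the opponents play a profile with $|\phi|=1$, and let agent $i$ always play action 1. Then $V^i$ and $\widetilde Q^i(s_0,1)$ do not change, while $\widetilde Q^i(s_0,0)$ moves by $\varepsilon$. For a general $\boldsymbol\pi$, the function $\widetilde Q^i$ moves by at most $\varepsilon|\Phi(\boldsymbol\pi)|/(1-\gamma)$, and softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. □

## 4. Converging Learners Hide Their Rewards

In this section the rewards, the transitions and the number of states are arbitrary.

**Assumption 4.1.** There are a fixed point $\boldsymbol\pi_*$, a rate $\rho\in(0,1)$ and a norm with $\operatorname{dist}\le\|\cdot\|\le\Gamma\operatorname{dist}$ such that $\mathrm{SPI}_R$ is $\rho$-Lipschitz on the policies with $\|\boldsymbol\pi-\boldsymbol\pi_*\|\le1$. This set contains $\boldsymbol\pi_{h_0}$.

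The assumption holds for some $\Gamma$ and $h_0$ whenever the run converges to a fixed point whose Jacobian has spectral radius below $\rho$. Let
$$B_{<k}=\sum_{l<k}\binom{N-1}{l}(m-1)^l .$$

**Theorem 4.2** (Hidden rewards). *Under Assumption 4.1, let $H\ge h_0$ and $k\ge1$ be integers with $H+B_{<k}<B$. Put*
$$\omega=\rho^{H-h_0},\qquad \eta=\frac{\Gamma\varepsilon\,2^N(2\omega)^k}{\alpha(1-\gamma)(1-\rho)} .$$
*If $\eta\le\omega\le1/2$, then the run of some $R'$ of the form (1) stays within distance $\eta$ of the run of $R$ forever.*

*Proof.* Write $\pi^j(\cdot|s_0)=\pi^j_*(\cdot|s_0)+\Delta^j$. Then $\Phi(\boldsymbol\pi)$ is a sum, over sets $J$ of opponents, of multilinear forms in the zero-sum vectors $(\Delta^j)_{j\in J}$. We require that the forms with $|J|<k$ vanish, and that $\Phi(\boldsymbol\pi_h)=0$ for $h<H$. These are $B_{<k}+H<B$ linear conditions on $\phi$, so they have a solution with $\max|\phi|=1$.

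The form indexed by $J$ is at most $\prod_{j\in J}\|\Delta^j\|_1$ in absolute value. Hence $|\Phi(\boldsymbol\pi)|\le2^N(2\omega)^k$ whenever $\|\boldsymbol\pi-\boldsymbol\pi_*\|\le2\omega$.

By Lemma 3.6, the two runs coincide up to time $H$. Let $h\ge H$ and suppose $\|\boldsymbol\pi'_h-\boldsymbol\pi_h\|\le\eta$. Since $\|\boldsymbol\pi_h-\boldsymbol\pi_*\|\le\omega$, we have $\|\boldsymbol\pi'_h-\boldsymbol\pi_*\|\le2\omega\le1$. Contraction and Lemma 3.6 give
$$\|\boldsymbol\pi'_{h+1}-\boldsymbol\pi_{h+1}\|\le\rho\eta+(1-\rho)\eta=\eta.\qquad\square$$

**Corollary 4.3.** *Let $N\to\infty$ with $m,\alpha,\gamma,\rho,\varepsilon$ fixed. Suppose Assumption 4.1 holds with $h_0+\ln\Gamma+\ln(1/p)=o(B)$, where $p$ bounds the action probabilities of the run from below. Then there is an $R'$ with $\operatorname{gap}(R^i,R'^i)\ge\varepsilon$ such that distinguishing $R'$ from $R$ requires*
$$\ln n\ge(2-o(1))\,\mu N m^{N-1}\ln(1/\rho).$$

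*Proof.* The ratio $B_{<k}/B$ is the probability that a $\mathrm{Binomial}(N-1,\mu)$ variable is below $k$. By Chebyshev's inequality,
$$k=\lfloor\mu N-N^{2/3}\rfloor\quad\text{gives}\quad B_{<k}=o(B).\tag{2}$$
Take this $k$ and $H=B-B_{<k}-1$. Then $\ln(1/\eta)=(1-o(1))\mu NB\ln(1/\rho)$, and $\eta\le\omega\le1/2$ for large $N$. Apply Theorem 4.2 and Lemma 3.4. □

*Remark* 4.4. Consider one-state games with rewards in $[0,1]$, in which one opponent can change a reward by at most $L/N$. If $\alpha>L/2$, the corollary applies with $\rho=L/(2\alpha)$, $\Gamma=1$ and $h_0=O(1)$. If the observer could instead restart the learners at each pure opponent profile, Hoeffding's inequality would give gap $\varepsilon$ from $O(B\ln B/\varepsilon^2)$ samples. The second exponential is thus the cost of watching a single run.

*Remark* 4.5. Caliskan et al. (2023, Remark 5.5) propose to assess a reward estimate by its predictions of the next update. The reward $R'$ predicts every update of the true run to within $\eta$. Passing that test therefore does not certify the joint-action reward.

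## 5. The Spectrum of a Run

We now develop the tools for matching upper bounds. From here on, $|\cdot|$ denotes the maximum norm of a vector. The constants $C,C_0,C_1$ depend only on $S,m,\gamma$.

### 5.1. Coordinates

Choose real functions $\chi_0=1,\chi_1,\dots,\chi_{m-1}$ on the action set that are orthonormal under the uniform distribution. Describe a policy by
$$x^j_c(s)=\mathbb E_{\pi^j(\cdot|s)}\chi_c\qquad(c\ge1).$$
Thus $x\in\mathbb R^q$ with $q=NS(m-1)$, and the uniform policy is $x=0$. For $\boldsymbol b\in\{0,\dots,m-1\}^{N-1}$, indexed by the opponents of $i$, let $x(s)^{\boldsymbol b}=\prod_{j:b_j\ne0}x^j_{b_j}(s)$. The *weight* $|\boldsymbol b|$ is the number of nonzero entries. For every agent $i$, write
$$\frac{R^i(s,\boldsymbol a)}{\alpha}=\sum_{c,\boldsymbol b}w^i(s,c,\boldsymbol b)\,\chi_c(a^i)\prod_{j\ne i}\chi_{b_j}(a^j),\qquad f^i_{c}(s)=\sum_{\boldsymbol b}w^i(s,c,\boldsymbol b)\,x(s)^{\boldsymbol b}.$$
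We denote the collection of all these polynomials by $f_w(x)$. The map $R^i\mapsto w^i$ is an orthogonal map multiplied by
$$\tau=\frac1{\alpha m^{N/2}}.$$

Expand the kernel averaged over the opponents as $\sum_cP^i_c\,\chi_c(a^i)$, with $S\times S$ matrices $P^i_c$ that depend on $x$. Then $P_c^i\mathbf 1=0$ for $c\ge1$. For such $c$, the coefficient of $\chi_c$ in $\widetilde Q^i/\alpha$ is therefore
$$G^i_{w,c}(x)=f^i_c+\gamma P^i_c(I-\gamma P_{\boldsymbol\pi})^{-1}\Big(f^i_0+\sum_{c'\ge1}x^i_{c'}f^i_{c'}-\mathrm{kl}(x^i)\Big).\tag{3}$$
Products inside the bracket are taken state by state, and $\mathrm{kl}$ is the divergence from the uniform distribution. Note that $G^i_w(x)$ is affine in $w^i$ and involves no other agent's reward.

Let $\psi$ send $y\in\mathbb R^{m-1}$ to the coordinates of the distribution proportional to $\exp(\sum_cy_c\chi_c)$. Then $\psi(y)=y+O(|y|^2)$. Applying $\psi$ to each agent and state, the run is
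$$x_0=0,\qquad y_{h+1}=G_w(x_h),\qquad x_{h+1}=\psi(y_{h+1})=:F_w(x_h).$$

**Lemma 5.1.** *There are constants $C_0\ge C_1$ with the following property. Let $t\le t_0:=1/(2C_0N)$, $\lambda=C_0Nt$ and $U=\{x\in\mathbb C^q:|x|\le C_1t\}$. For every complex $w$ with $|w|\le t$:*

*(a) $F_w(U)\subseteq U/2$, and both $F_w$ and $G_w$ are $\lambda$-Lipschitz on $U$.*

*(b) The run has a limit $x_*$, with $|x_h-x_*|\le\lambda^{h+1}$. Both $x_h$ and $x_*$ are holomorphic in $w$ for $|w|<t_0$.*

*(c) If also $|w'|\le t$, and the two runs agree at time $H$, then*
$$\sup_{h\ge H}|x_h-x_h'|\le C\sup_{h\ge H}|f_w(x_h)-f_{w'}(x_h)|.$$

*Proof.* See Appendix A.1. □

### 5.2. The Matrix of Opponent Policies

Fix $i$ and $s$. Order the indices $\boldsymbol b_1,\dots,\boldsymbol b_B$ by increasing weight, and set
$$E_l=\sum_{k\le l}|\boldsymbol b_k|,\qquad D_l=E_1+\dots+E_l=\sum_{k\le l}(l-k+1)|\boldsymbol b_k| .$$
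The mean weight is $\mu(N-1)$. Hence $E_l\le\mu Nl$, and
$$\kappa:=E_B=(N-1)(m-1)m^{N-2}.$$

For $H\le B$, define the $H\times B$ matrices
$$X_H=\big(x_h(s)^{\boldsymbol b}\big)_{h<H,\,\boldsymbol b},\qquad Z_H=\big((x_h-x_*)(s)^{\boldsymbol b}\big)_{h<H,\,\boldsymbol b}.$$
Up to an orthogonal change of basis and a factor $\sqrt B$, the rows of $X_H$ are the distributions $\boldsymbol\pi_h^{-i}(\cdot|s)$. We have $X_H=Z_HT$, where $T$ is a tensor product of $N-1$ shears and $\|T^{\pm1}\|_2\le(1+\sqrt m|x_*|)^N\le C$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the two matrices thus agree within a factor $C$.

Let $\Delta_l$ be the minor formed by the first $l$ rows and columns of $Z_H$. By Lemma 5.1(b), the entry $(h,\boldsymbol b)$ has modulus at most $\lambda^{(h+1)|\boldsymbol b|}$. By the rearrangement inequality, every $l\times l$ minor, on any times $h\ge0$, has modulus at most $l!\,\lambda^{D_l}$. The product $\sigma_1\cdots\sigma_l$ is the operator norm of the matrix of $l\times l$ minors, so
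$$|\Delta_l|\le\sigma_1(Z_H)\cdots\sigma_l(Z_H)\le B^l\lambda^{D_l}\qquad(l\le H).\tag{4}$$

The next lemma rules out cancellation at order $D_l$, for every kernel. Split $w=(u,v)$, where $u$ contains the coefficients of all agents with $|\boldsymbol b|\le1$. There are $O(N^2)$ of these.

**Lemma 5.2** (No cancellation). *Fix $l$ and any $v$ with $|v|<t_0$. The Taylor series of $\Delta_l$ in $u$ at $u=0$ contains a monomial of degree $D_l$ whose coefficient is a nonzero integer.*

*Proof.* See Appendix A.2. □

### 5.3. The Exact Sample Exponent

**Theorem 5.3.** *Fix $N,S,m,\gamma,P$. For Lebesgue-almost every $R$, the following hold for all large $\alpha$ and all $\varepsilon\in(0,1]$, with implied constants independent of $\alpha$ and $\varepsilon$.*

*(a) $\sigma_l(X_B)=\Theta(\alpha^{-E_l})$ for every $l$. In particular, the smallest singular value is $\Theta(\alpha^{-\kappa})$.*

*(b) Some $R'$ with $\operatorname{gap}(R^i,R'^i)\ge\varepsilon$ takes $\Omega(\alpha^{2\kappa+2}/\varepsilon^2)$ samples to distinguish from $R$.*

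*(c) Suppose $P$ does not depend on $a^i$, as in any one-state game. Then a plug-in estimator has gap at most $\varepsilon$ with probability $0.9$, using $O(\alpha^{2\kappa+2}/\varepsilon^2)$ samples.*

*Proof.* (a) By (4), the Taylor series of $\Delta_l$ in $w$ has no terms of degree below $D_l$. By Lemma 5.2 with $v=0$, its part of degree $D_l$ is a nonzero polynomial. Since $w$ is linear in $R/\alpha$, almost every $R$ has $|\Delta_l|=\Theta(\alpha^{-D_l})$ for all $l$. Taking $t=O(1/\alpha)$ in (4) gives $\sigma_1\cdots\sigma_l=\Theta(\alpha^{-D_l})$. Divide consecutive products.

(b) Let $\Phi(x)$ be the determinant of $Z_B$ with its last row replaced by $((x-x_*)(s)^{\boldsymbol b})_{\boldsymbol b}$. Then $\Phi(x)=\mathbb E_{\boldsymbol\pi^{-i}(\cdot|s)}\phi$ for some function $\phi$. The coefficient of $x(s)^{\boldsymbol b_B}$ is $\Delta_{B-1}$, so $\max|\phi|\ge|\Delta_{B-1}|$. Each $\Phi(x_h)$ is zero or a $B\times B$ minor, so $|\Phi(x_h)|\le B!\,\lambda^{D_B}$.

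After normalizing $\max|\phi|=1$, we get $\sup_h|\Phi(x_h)|=O(\alpha^{-\kappa})$. Define $R'$ by (1) with $s_0=s$. By Lemma 5.1(c), the two runs stay within $O(\varepsilon\alpha^{-\kappa-1})$. Both are close to uniform, so Lemmas 3.4 and 3.6 give the claim.

(c) Here $P^i_c=0$ for $c\ge1$. For each $s$ and $c\ge1$, equation (3) becomes
$$\big(y^i_{h+1,c}(s)\big)_{h<B}=X_B\,w^i(s,c,\cdot).$$
Divide the samples equally among the states and the rounds $1,\dots,B$. With probability $0.9$, the empirical versions of $y$ and $X_B$ have error $O(n^{-1/2})$. Once $n$ exceeds a large multiple of $\alpha^{2\kappa}$, part (a) shows that solving the empirical system gives $w^i(s,c,\cdot)$ with error $O(\alpha^\kappa n^{-1/2})$. The coefficients with $c=0$ do not affect the gap. The gap is therefore $O(\alpha^{\kappa+1}n^{-1/2})$. □

*Remark* 5.4. With five actions per agent, the sample size in (b) and (c) grows as $\alpha^{10}$ for two agents, $\alpha^{82}$ for three and $\alpha^{602}$ for four.

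## 6. Correlation Analysis

Section 4 exhibits one hidden direction. We now determine how much of a typical reward is hidden, using the Pearson correlation reported by Caliskan et al. (2023).

Fix $S,m,\gamma$ and let $N\to\infty$. For each $N$, take an arbitrary kernel $P$, and draw all entries of all rewards independently from $\mathcal N(0,1)$. We allow $\alpha$ to vary with $N$, provided that
$$\ln(1/\tau)/\ln N\to\infty.\tag{5}$$
Every constant $\alpha$ qualifies.

**Definition 6.0.** $\mathrm{PCC}_N(n)$ is the supremum, over observers with $n$ queries, of the expected Pearson correlation between their estimate and $R^i$. The correlation is taken across the $d=Sm^N$ entries, and a constant estimate scores zero.

**Theorem 6.1** (Logarithmic law). *Suppose that*
$$\frac{\ln n}{2NB\ln(1/\tau)}\longrightarrow\theta\in[0,\infty).$$
*Then:*

*(a) $\limsup\mathrm{PCC}_N(n)\le\sqrt\theta$, even if the observer is told the rewards of all other agents.*

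*(b) $\liminf\mathrm{PCC}_N(n)\ge\sqrt{\min(\theta,\mu)}$.*

*(c) If the kernels do not depend on $a^i$, then $\mathrm{PCC}_N(n)\to\sqrt{\min(\theta,\mu)}$.*

*Proof.* See Appendix B. □

For constant $\alpha$ we have $\ln(1/\tau)\sim\frac N2\ln m$. For every sequence of kernels, the theorem then gives
$$\mathrm{PCC}_N(n)^2=\frac{\log_m n}{N^2m^{N-1}}+o(1)$$
as long as the fraction is at most $1-1/m$. For example, with two actions per agent, correlation $1/2$ is reached at $\log_2n\sim N^22^{N-3}$.

Part (b) is attained by the following estimator as its slack parameter $\beta$ tends to zero. The added noise lets us analyse it even though its design matrix depends on the unknown reward.

> **Algorithm 1** Ridge recovery from a run, for $0<\theta\le\mu$ and $0<3\beta<\theta/\mu$
>
> 1. Set $H=\lfloor(\theta/\mu-2\beta)B\rfloor$ and $\delta=\tau^{(\theta-\mu\beta)NB}$.
> 2. Query each $(h,s)$ with $1\le h\le H$ exactly $\lfloor n/(SH)\rfloor$ times, and form the empirical policies $\hat x_h$. If some empirical probability is zero, return $0$.
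> 3. Set $z_0=0$ and $z_h=\psi^{-1}(\hat x_h)+\delta\zeta_h$, with independent $\zeta_h\sim\mathcal N(0,I_q)$.
> 4. Return the reward whose coefficients $\hat w^i$ minimize the quadratic function
> $$\frac1{\delta^2}\sum_{h<H}\big\|z^i_{h+1}-G^i_w(\psi(z_h))\big\|_2^2+\frac1{\tau^2}\|w^i\|_2^2 .$$

## 7. Discussion on the Scope of the Results

Our learners evaluate their policies exactly, as in the recovery theorem underlying MA-LfL. Learners with noisy evaluations, and runs that do not converge, are not covered. The observer must also allow for arbitrary joint-action rewards, and known structure can make recovery easier. We make no claim to explain the two-agent grid-world experiments of Caliskan et al. (2023).

The matching bounds of Sections 5 and 6 concern runs that stay near the uniform policy. The lower bound of Section 4 has no such restriction. Beyond $\theta=\mu$, Theorem 6.1(c) shows that the correlation cannot keep growing for all kernels. We have not determined that part of the curve when agent $i$ influences the transitions.

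## 8. Conclusion

A converging group of learners performs a very poorly conditioned experiment on its own rewards. Most reward directions involve about $\mu N$ opponents, so their visibility falls by a factor of about $\rho^{\mu N}$ per round. Yet about $m^{N-1}$ rounds are needed to probe them all. Together these effects make the sample cost doubly exponential, and in random games they determine the learning curve, including its leading constant. A natural next question is how few restarts of the learners remove the second exponential.

## A. Proofs of the lemmas on the run

### A.1. Contraction near the uniform policy

*Proof of Lemma 5.1.* We have $\pi^j(a|s)=\frac1m(1+\sum_cx^j_c(s)\chi_c(a))$. For complex $x$, this gives $\sum_a|\pi^j(a|s)|\le1+m|x|$.

Choose $r_0>0$ with $\gamma e^{mr_0}<1$ and $m^{3/2}r_0\le1/2$, and consider the polydisc $|x|\le r_0/N$. There the matrices $P_{\boldsymbol\pi}$ and $P^i_c$ have absolute row sums at most $e^{mr_0}$, so $(I-\gamma P_{\boldsymbol\pi})^{-1}$ is holomorphic and bounded. Also $|f_w(x)|\le e^{mr_0}|w|$, and $\mathrm{kl}$ is holomorphic and $O(|x|^2)$. Hence (3) has the form
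$$G_w(x)=L(x)w+g(x),\qquad |L(x)w|\le C|f_w(x)|\le C^2|w|,\qquad|g(x)|\le C|x|^2.\tag{6}$$

The map $\psi$ is holomorphic and 2-Lipschitz near $0$. Take $C_1=8C^2$, and then take $C_0$ large. The set $2U$ lies in the polydisc, and on $U$ we have $|G_w|\le2C^2t$. So $F_w(U)\subseteq U/2$.

By Cauchy's estimate, $L(x)w$ is $O(N|w|)$-Lipschitz on $U$, and $g$ is $O(t)$-Lipschitz there. This proves (a) for $C_0$ large.

Since $\lambda\le1/2$, the run converges uniformly in $w$, with $|x_h-x_*|\le\lambda^hC_1t\le\lambda^{h+1}$. Uniform limits of holomorphic functions are holomorphic, which proves (b).

Finally, (6) applied to $w-w'$ gives
$$|x_{h+1}-x'_{h+1}|\le2C|f_w(x_h)-f_{w'}(x_h)|+\tfrac12|x_h-x_h'|,$$
which proves (c). □

### A.2. Absence of cancellation

*Proof of Lemma 5.2.* **Step 1: isolating a coefficient.** Set all coordinates of $u$ to zero except the $w^j(s,c,\boldsymbol b)$ at the chosen state $s$ with $c\ge1$. Those with $\boldsymbol b=0$ form a vector $\xi\in\mathbb R^{N(m-1)}$. Those with $|\boldsymbol b|=1$ form a square matrix $J$, which is arbitrary except that its $N$ diagonal blocks are zero.

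The bracket in (3) is now $O(|x|^2+|\xi||x|)$. Hence, at state $s$,
$$F_w(x)(s)=\xi+Jx(s)+O(|x|^2+|\xi|^2).$$
For $\xi=0$, the whole run is zero. Differentiating in $\xi$ therefore gives
$$(x_h-x_*)(s)=-J^h(I-J)^{-1}\xi+O(|\xi|^2).$$
The part of $\Delta_l$ of degree $E_l$ in $\xi$ is thus
$$\pm\det\big((J^h(I-J)^{-1}\xi)^{\boldsymbol b_k}\big)_{h<l,\ k\le l}.$$
This expression involves neither $v$ nor $P$.

Each term of this determinant has order at least $D_l-E_l$ in $J$. Only the terms that assign heavier columns to earlier rows contribute at that order. So the part of $\Delta_l$ of bidegree $(E_l,D_l-E_l)$ in $(\xi,J)$ is
$$\pm\prod_{e}\det\big((J^h\xi)^{\boldsymbol b_k}\big)_{h\in I_e,\ k\le l,\ |\boldsymbol b_k|=e},\tag{7}$$
where each $I_e$ is an interval of consecutive times. This is an integer polynomial of degree $D_l$, and it suffices to show that each factor is nonzero. We use an invertible $J$. Replacing $\xi$ by $J^{-\min I_e}\xi$ then lets us assume that $I_e$ starts at $0$.

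**Step 2: the case $N\ge3$.** Let $J$ be a direct sum, over $c=1,\dots,m-1$, of $N\times N$ companion matrices of trace zero. Such matrices have zero diagonal, so this $J$ is allowed. Choose $N-1$ eigenvalues of each summand so that all the chosen numbers are algebraically independent reals. The last eigenvalue of a summand is minus the sum of its other eigenvalues.

As $N\ge3$, the eigenvalues are pairwise non-proportional linear forms in the chosen numbers. By unique factorization, they are multiplicatively independent.

Consider the automorphism $\Theta f=f\circ J$ of the field $\mathbb R(\xi)$. In eigencoordinates, distinct monomials have distinct eigenvalues under $\Theta$. If a nonzero fraction in lowest terms is fixed by $\Theta$, its numerator and denominator are eigenvectors with the same eigenvalue. So $\Theta$ fixes only the constants.

We now recall the proof of Casorati's criterion: if $f_1,\dots,f_r$ are linearly independent over $\mathbb R$, then $\det(\Theta^hf_k)_{h<r,\,k\le r}\ne0$. The case $r=1$ is clear. By induction, the equations $\sum_kg_k\Theta^hf_k=0$ for $h\le r-2$ have exactly one solution with $g_r=1$. If the determinant vanished, this $g$ would also solve the equation for $h=r-1$. Applying $\Theta^{-1}$ to the equations with $h\ge1$ would give $\Theta^{-1}g=g$. Then $g$ would be constant, and the equation for $h=0$ would contradict independence.

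The monomials $\xi^{\boldsymbol b_k}$ are linearly independent, so every factor of (7) is nonzero.

**Step 3: the case $N=2$.** The factor with $e=0$ equals 1. The factor with $e=1$ involves $r=l-1$ coordinates of the opponent, which we number $1,\dots,r$. Let $\Omega$ permute these cyclically and fix the others. Put $J(y,z)=(z,\Omega y)$, where $z$ is the opponent's block.

Along an orbit, $z_{h+2}=\Omega z_h$, and $z_0,z_1$ can be chosen freely. Let $z_0$ be the first basis vector. If $r\ge2$, let $z_1$ be basis vector number $\lceil r/2\rceil+1$. Then $z_0,\dots,z_{r-1}$ is a permutation of the first $r$ basis vectors, and the factor equals $\pm1$. □

## B. Proof of the logarithmic law

The entries of $w$ are independent $\mathcal N(0,\tau^2)$ variables. Put $t=N\tau$. The event $|w|\le t$ has probability $1-o(1)$. On this event, Lemma 5.1 applies for large $N$, with
$$\lambda=C_0N^2\tau=\tau^{1-o(1)},$$
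and all action probabilities of the run exceed $1/(2m)$. By (5), $\lambda$ tends to zero faster than any power of $1/N$.

### B.1. No observer does better

*Proof of Theorem 6.1(a).* Fix $\beta>0$. Let $H=\lceil(\theta/\mu+\beta)B\rceil$, and take $k$ from (2). Let $\mathcal G$ be the information obtained by revealing, in order:

1. the rewards of all agents other than $i$;
2. the exact vectors $y^i_1,\dots,y^i_H$;
3. the Taylor coefficients of degree below $k$, at $x_H$, of all the polynomials $f^i_c(s)$.

By (3), each number revealed in stages 2 and 3 is an affine function of $w^i$ whose coefficients are determined by earlier information. There are at most
$$M=S(m-1)H+SmB_{<k}=(\theta+\mu\beta+o(1))\,d$$
such numbers. By successive Gaussian conditioning, the covariance of $R^i$ given $\mathcal G$ is an orthogonal projection of rank at least $d-M$. Consequently $\mathbb E\|\mathbb E[R^i|\mathcal G]\|_2^2\le M$.

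Suppose that an estimate is conditionally independent of $R^i$ given $\mathcal G$. Its centered and normalized version $\hat e$ then satisfies $\mathbb E\langle\hat e,R^i\rangle^2\le M+1$. The centered version of $R^i$ has squared norm $(1+o(1))d$ with probability $1-o(1)$. The expected correlation of the estimate is therefore at most
$$\sqrt{M/d}+o(1).\tag{8}$$

It remains to compare a real observer with such an estimate. Let $w'$ be a conditionally independent copy of $w$ given $\mathcal G$. With probability $1-o(1)$, both $|w|\le t$ and $|w'|\le t$. The two runs agree up to time $H$.

When expanded at $x_H$, each polynomial in $f_w-f_{w'}$ has at most $B$ monomials, all of degree at least $k$. Its coefficients are at most $2t(1+m|x_H|)^N\le Ct$ in absolute value. For $h\ge H$ we have $|x_h-x_H|\le2\lambda^{H+1}$. Lemma 5.1(c) gives, for large $N$,
$$\sup_h|x_h-x_h'|\le CtB\,(2\lambda^{H+1})^k\le\lambda^{kH}=\tau^{(\theta+\mu\beta+o(1))NB}.$$

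Since $n=\tau^{-(2\theta+o(1))NB}$, Lemma 3.4 shows that the data generated by $w$ and by $w'$ are within $o(1)$ in total variation. Running the observer on the data from $w'$ thus changes its expected correlation with $R^i$ by $o(1)$. The resulting estimate is conditionally independent of $R^i$ given $\mathcal G$, so (8) applies. Let $\beta\to0$. □

### B.2. Most singular values are large enough

**Lemma B.1.** *Fix $\beta>0$. Let $\beta B<H\le B$ and $l=H-\lceil\beta B\rceil$. With probability $1-o(1)$, at every state,*
$$\sigma_{l+1}(X_H)\ge\tau^{\mu NH+o(NB)} .$$

*Proof.* Write $D=D_H$, so that $H(H-1)/2\le D\le NB^2$. Let $r=O(N^2)$ be the dimension of $u$. Condition on a value of $v$ with $|v|\le t$. We first show that, with probability $1-o(1)$,
$$|\Delta_H|\ge\tau^DN^{-O(D)}.\tag{9}$$

The function $\Delta_H$ is holomorphic in $|u|<t_0$ and bounded there by $B^B=e^{o(D)}$. Let $\Pi$ be its Taylor polynomial of degree $2D$. By Cauchy's estimate,
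$$|\Delta_H-\Pi|\le B^B(t/t_0)^{2D}\le\tau^{2D}N^{O(D)}\qquad(|u|\le t).\tag{10}$$

Let $a=\tau/\sqrt r$, and let $Y$ be the maximum of $|\Pi|$ on $[-a,a]^r$. Expand $\Pi(a\,\cdot)$ in products of Chebyshev polynomials. There are at most $(2D+1)^r$ terms, each with coefficient at most $2^rY$ in absolute value. Each product has monomial coefficients at most $3^{2D}$ in absolute value. By Lemma 5.2, some monomial coefficient of $\Pi(a\,\cdot)$ has modulus at least $a^D$. Hence
$$Y\ge a^D9^{-D}(4D+2)^{-r}\ge\tau^DN^{-O(D)}.$$

The inequality of Brudnyi & Ganzburg (1973) states that a real polynomial $\Pi$ of degree at most $g$, a convex body $K\subset\mathbb R^r$ and a measurable subset $E\subseteq K$ of positive volume satisfy
$$\sup_K|\Pi|\le\Big(\frac{4r\operatorname{vol}K}{\operatorname{vol}E}\Big)^{g}\sup_E|\Pi| .$$
A centered Euclidean ball of radius at least $\tau$ contains $[-a,a]^r$. On all but a fraction $1/N$ of such a ball, we therefore have $|\Pi|\ge(4rN)^{-2D}Y$.

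The Gaussian law of $u$ has a radially decreasing density, so it is a mixture of uniform laws on centered balls. The balls of radius below $\tau$ have total weight at most $\Pr(\|u\|_2<\tau)=o(1)$. Thus $|\Pi(u)|\ge\tau^DN^{-O(D)}$ with probability $1-o(1)$. By (5), this dominates the error in (10), and (9) follows.

Combining (9) with (4) gives
$$\sigma_{l+1}(Z_H)^{H-l}\ \ge\ \prod_{k=l+1}^H\sigma_k(Z_H)\ \ge\ \frac{|\Delta_H|}{B^l\lambda^{D_l}}\ \ge\ \tau^{D_H-D_l}N^{-O(D)} .$$
Now $D_H-D_l\le(H-l)E_H\le(H-l)\mu NH$, and $D/(H-l)\le NB/\beta$. Take roots and use (5). There are only $S$ states, so the bound holds at all of them together. □

### B.3. Analysis of Algorithm 1

*Proof of Theorem 6.1(b).* The case $\theta=0$ is trivial. By discarding samples, we may assume $0<\theta\le\mu$.

**Step 1: removing the sampling error.** We have $n\delta^2=\tau^{-(2\mu\beta+o(1))NB}$, which exceeds every fixed power of $B$. By Chebyshev's inequality and a union bound, $|\psi^{-1}(\hat x_h)-y_h|\le\delta/B^2$ for all $1\le h\le H$, with probability $1-o(1)$. These errors shift the added Gaussian vector by $o(\delta)$ in Euclidean norm. Up to $o(1)$ in total variation, the pair $(w,z)$ therefore has the law
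$$\mathbb P:\qquad z_{h+1}=G_w(x_h)+\delta\zeta_{h+1}.$$

**Step 2: a change of measure.** Keep the same prior on $w$, and consider the law in which the noise is fed back into the dynamics:
$$\mathbb Q:\qquad z_{h+1}=G_w(\psi(z_h))+\delta\zeta_{h+1}.$$
Let $A$ be the matrix obtained by stacking the linear parts of $w^i\mapsto G^i_w(\psi(z_h))$ for $h<H$. The joint density shows that, under $\mathbb Q$ and given $z$, the vector $w^i$ is Gaussian with mean $\hat w^i$ and covariance $\tau^2\Sigma$, where
$$\Sigma=(I+\tau^2A^\top A/\delta^2)^{-1}.$$

For a centered Gaussian vector $Y\in\mathbb R^d$ with covariance $\Sigma\preceq I$, Lemma 1 of Laurent & Massart (2000) gives $\Pr(\|Y\|_2^2>\operatorname{tr}\Sigma+2\sqrt{d\ell}+2\ell)\le e^{-\ell}$ for all $\ell>0$. The event
$$\mathcal B=\big\{\|\hat R^i-R^i\|_2^2>\operatorname{tr}\Sigma+\beta d\big\}$$
thus has $\mathbb Q(\mathcal B)\le e^{-\Omega(\beta^2d)}$.

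Put $b_h=(G_w(x_h)-G_w(\psi(z_h)))/\delta$. In terms of the noise variables of $\mathbb P$,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_{h<H}\Big(\langle\zeta_{h+1},b_h\rangle+\tfrac12\|b_h\|_2^2\Big).$$
With $\mathbb P$-probability $1-o(1)$, we have $|w|\le t$ and $|\zeta_h|\le N$ for all $h$. On this event $|\psi(z_h)-x_h|\le2N\delta$, so $\psi(z_h)\in U$. Lemma 5.1(a) then gives $|b_h|\le2\lambda N$, and the logarithm above is $O(qH\lambda N^2)=o(d)$. Hence
$$\mathbb P(\mathcal B)\le o(1)+e^{o(d)}\mathbb Q(\mathcal B)=o(1).$$

**Step 3: the trace of $\Sigma$.** Let $A_0$ be defined like $A$, with $x_h$ in place of $\psi(z_h)$. Delete its columns with $c=0$, which cannot increase any singular value. By (3), what remains is a product of two matrices:

- on the left, a block-diagonal matrix with one block $I+O(t)$ for each round;
- on the right, up to a permutation of rows, the direct sum over states of $m-1$ copies of $X_H$.

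By Lemma B.1, with probability $1-o(1)$ the matrix $A_0$ has at least $S(m-1)(H-\beta B)$ singular values above
$$\sigma=\tau^{(\theta-2\mu\beta+o(1))NB}.$$
The entries of $L(x)$ in (6) are $O(N)$-Lipschitz on $U$, so $\|A-A_0\|_2\le m^{O(N)}\delta=o(\sigma)$. Also $\tau\sigma/\delta\to\infty$. Therefore
$$\operatorname{tr}\Sigma\le d-(1-o(1))S(m-1)(H-\beta B)\le(1-\theta+3\beta+o(1))\,d .$$

**Step 4: the correlation.** With probability $1-o(1)$, Steps 1–3 give
$$\|\hat R^i-R^i\|_2^2\le(1-\theta+4\beta+o(1))\,d.$$
Centering both vectors does not increase their distance, and the centered $R^i$ has squared norm $(1+o(1))d$. For $\beta<\theta/4$, the angle between the centered vectors is thus acute, with squared sine at most $1-\theta+4\beta+o(1)$. The correlation is at least $\sqrt{\theta-4\beta}-o(1)$. Let $\beta\to0$. □

*Proof of Theorem 6.1(c).* If $P$ does not depend on $a^i$, then $P^i_c=0$ for $c\ge1$. The run is determined by the other agents' rewards and the $\mu d$ coefficients $w^i(s,c,\boldsymbol b)$ with $c\ge1$. Taking these as $\mathcal G$ in (8) bounds the correlation by $\sqrt\mu+o(1)$. Combine this with (a) and (b). □
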